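\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,hyperref}

\title[Termination of the simplex algorithm for cp-factorization]{Termination of the simplex algorithm for rational cp-factorization: a counterexample and a short corrected proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MV}{\mathcal{V}}
\newcommand{\MR}{\mathcal{R}}
\newcommand{\sn}{\mathcal{S}^n}
\newcommand{\copn}{\mathcal{COP}^n}
\newcommand{\cpn}{\mathcal{CP}^n}
\newcommand{\cpnrat}{\widetilde{\mathcal{CP}}^n}
\newcommand{\tp}{^{\sf T}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
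\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\Trace}{Trace}

\begin{document}

\begin{abstract}
A theorem of Dutour Sikiri\'c, Sch\"urmann, and Vallentin states that
their simplex algorithm, with suitable pivots, finds a rational
cp-factorization of every matrix that has one. We show that this is false
as stated: on an explicit $12\times12$ input no sequence of pivots
terminates. After a change of the stopping test, the theorem holds for
all its inputs and for every pivot rule, and it follows from one
inequality. We also determine on which inputs the unchanged algorithm
can terminate.
\end{abstract}

\maketitle

\section{Introduction}

Many hard optimization problems can be written as linear problems over
the completely positive cone
\[
\cpn=\cone\{xx\tp : x\in\R^n_{\geq0}\}
\]
or over its dual $\copn$, the cone of copositive matrices. A symmetric
matrix $B$ is copositive if $B[x]=x\tp Bx\geq0$ for all
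$x\in\R^n_{\geq0}$. To verify solutions of such problems exactly, one
wants rational certificates of membership in $\cpn$. A \emph{rational
cp-factorization} of $A$ is a representation
\begin{equation}\label{eq:fact}
A=\sum_{i=1}^m\alpha_iv_iv_i\tp
\quad\text{with}\quad
\alpha_i\in\Q_{>0},\quad v_i\in\Lambda:=\Z^n_{\geq0}\setminus\{0\}.
\end{equation}
We write $\cpnrat$ for the set of matrices that have one.

Earlier factorization methods are of two kinds:
\begin{enumerate}
\item Numerical methods, such as those of Nie \cite{Nie} and of Groetzner
and D\"ur \cite{GD}, return approximate factorizations.
\item Exact methods include that of Anstreicher, Burer, and Dickinson
\cite[Section~3.3]{Dickinson}, for interior points of $\cpn$, and the
simplex algorithm of Dutour Sikiri\'c, Sch\"urmann, and Vallentin
\cite{DSV}, which is meant to cover the boundary too.
\end{enumerate}

The simplex algorithm decreases $\langle A,P\rangle$ by moving between
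vertices $P$ of a locally finite polyhedron $\MR$. It stops when $A$ lies
in the Voronoi cone $\MV(P)$. The main theorem of that paper
\cite[Theorem~3.1]{DSV} asserts:
\begin{quote}
$(\ast)$ For every $A\in\cpnrat$, suitable pivots, or a breadth-first
search, lead in finitely many steps to a vertex $P$ with $A\in\MV(P)$,
and so to a rational cp-factorization of $A$.
\end{quote}
The argument given there, the only one we know of, combines a
compactness lemma from \cite{DSV17}, a perturbation of $A$, and the
assertion that the Voronoi cones cover $\cpnrat$, for which it refers to
Opgenorth \cite{Opgenorth}. The theory has since been developed by
Dannenberg and Sch\"urmann \cite{DS} and by Oertel and Sch\"urmann
\cite{OS25,OS26}.

We do not prove $(\ast)$, because it is false for $n\geq12$. The covering
assertion fails on the boundary: in Section~\ref{sec:example} we give a
sum of sixteen matrices $vv\tp$, with $v\in\Z^{12}_{\geq0}$, that lies in
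no Voronoi cone. The example can be checked by hand.

What can be saved is proved in Section~\ref{sec:algorithms}. We keep the
walk, but at the $k$-th vertex $P$ we let the stopping test use all
$v\in\Lambda$ with $P[v]\leq k$, in place of those with $P[v]=1$. Then
the algorithm factors \emph{every} $A\in\cpnrat$ under \emph{every} pivot
rule, within an explicit number of steps (Theorem~\ref{thm:main}). The
proof needs no covering, no perturbation, and no distinction between
interior and boundary.

For the unchanged algorithm we show that the conclusion of $(\ast)$ holds
exactly when $\langle A,\cdot\rangle$ attains its minimum on $\MR$
(Theorem~\ref{thm:original}). This includes all interior inputs and all
inputs with $n\leq4$. The same argument proves
\cite[Conjecture~3.2]{DSV} on inputs outside $\cpn$.

The facts about $\MR$ that we need are proved in
Section~\ref{sec:polyhedron}. Beyond elementary convexity (see
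\cite[Chapters~7 and~8]{Schrijver}) we use only Dirichlet's approximation
theorem and, for the case $n\leq4$, a theorem of Maxfield and Minc.

\section{Short vectors and copositive perfect matrices}
\label{sec:polyhedron}

The lemmas of this section are known from \cite{DSV17,DSV}. In
particular, the use of Dirichlet's theorem below is taken from
\cite[Lemma~2.3]{DSV17}.

\subsection{Short vectors}

The space $\sn$ of real symmetric $n\times n$ matrices carries the inner
product $\langle A,B\rangle=\Trace(AB)$, so that
$B[x]=\langle B,xx\tp\rangle$. Put
\[
\MR=\{B\in\sn : B[v]\geq1\text{ for all }v\in\Lambda\}.
\]
This set is closed and convex. It lies in $\copn$, because rational
vectors are dense in $\R^n_{\geq0}$.

\begin{definition}
For $B\in\MR$ and $\mu\geq1$ let
\[
M_\mu(B)=\{v\in\Lambda : B[v]\leq\mu\},\qquad
\MV_\mu(B)=\cone\{vv\tp : v\in M_\mu(B)\},
\]
and write $\MV(B)=\MV_1(B)$. We call $P\in\MR$ a \emph{vertex} if
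$\MV(P)$ spans $\sn$, and we then call $\MV(P)$ its \emph{Voronoi cone}.
\end{definition}

In the language of \cite{DSV}, the vertices are the
$\mathcal{COP}$-perfect matrices, scaled to have copositive minimum $1$.
A vertex $P$ is determined by $M_1(P)$ and is rational. One vertex is
given by Voronoi's form $\sum_ix_i^2-\sum_{i<n}x_ix_{i+1}$. Indeed, this
form is positive definite and integral, and it equals $1$ on the vectors
$e_i+e_{i+1}+\dots+e_j$, $i\leq j$, whose rank-one matrices span $\sn$.

\begin{lemma}\label{lem:short}
For every compact $K\subseteq\MR$ there is $c>0$ such that
$B[x]\geq c\|x\|^2$ for all $B\in K$ and $x\in\R^n_{\geq0}$. In
particular, all sets $M_\mu(B)$ are finite.
\end{lemma}

\begin{proof}
By compactness it suffices to exclude $B[x]=0$ for $B\in\MR$ and nonzero
$x\geq0$. After passing to a principal submatrix and scaling $x$, we may
assume that all $x_i\geq1$. Then $x$ is a local minimum of $B[\cdot]$, so
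$Bx=0$. For $0<\varepsilon<1$, Dirichlet's theorem gives an integer
$q\geq1$ and $v\in\Z^n$ with $\|v-qx\|<\varepsilon$. Thus $v\in\Lambda$
and $1\leq B[v]=B[v-qx]\leq\|B\|\varepsilon^2$, which is false for small
$\varepsilon$.
\end{proof}

\subsection{Contiguous vertices}

A \emph{direction} at a vertex $P$ is a generator of an extreme ray of
the dual cone $\MV(P)^*$. Since $\MV(P)$ is polyhedral and
full-dimensional, there are finitely many directions up to scaling, and
$A\in\MV(P)$ if and only if $\langle A,R\rangle\geq0$ for each direction
$R$.

\begin{lemma}\label{lem:pivot}
Let $R\notin\copn$ be a direction at a vertex $P$. Then there is a
largest $\lambda$ with $N=P+\lambda R\in\MR$. It is positive, and $N$ is
a vertex.
\end{lemma}

\begin{proof}
If $B\in\MR$ and $R[v]\geq0$ on $M_1(B)$, then $B+\tau R\in\MR$ for small
$\tau>0$. Indeed, for small $\tau$ Lemma~\ref{lem:short} gives
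$(B+\tau R)[v]\geq B[v]/2$ on $\Lambda$. So only the finitely many
constraints from $M_2(B)$ matter, and each of them holds for small
$\tau$.

The largest $\lambda$ exists because $\MR\subseteq\copn$ is closed and
$R\notin\copn$. Taking $B=P$ above shows $\lambda>0$. Taking $B=N$ shows
that $R[w]<0$ for some $w\in M_1(N)$. As $R$ is extreme, the matrices
$vv\tp$ with $v\in M_1(P)$ and $R[v]=0$ span $R^\perp$. They lie in
$\MV(N)$, and together with $ww\tp$ they span $\sn$.
\end{proof}

We call $N$ the \emph{neighbor} of $P$ in direction $R$.

\section{Algorithms}
\label{sec:algorithms}

Here is the corrected algorithm. Writing $\MV(P_k)$ for $\MV_k(P_k)$ in
Step~2, and $M_1(P_k)$ for $M_k(P_k)$ in Step~3, gives back
\cite[Algorithm~1]{DSV}, which we call the \emph{original algorithm}.

\medskip
\begin{center}
\begin{minipage}{0.92\textwidth}
\textbf{Input:} $A\in\cpnrat$.\\
\textbf{Output:} A rational cp-factorization of $A$.
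\begin{enumerate}
\item[1.] Take any vertex $P_1$ and set $k\leftarrow1$.
\item[2.] \texttt{while} $A\notin\MV_k(P_k)$
\begin{enumerate}
\item[(a)] Pick any direction $R$ at $P_k$ with $\langle A,R\rangle<0$.
\item[(b)] Let $P_{k+1}$ be the neighbor of $P_k$ in direction $R$.
\item[(c)] $k\leftarrow k+1$.
\end{enumerate}
\item[3.] Return $A$ as a positive combination of linearly independent
matrices $vv\tp$ with $v\in M_k(P_k)$.
\end{enumerate}
\end{minipage}

\medskip
{\sc Algorithm 1.} The simplex algorithm with a widening stopping test.
\end{center}

\subsection{Description and analysis of the algorithm}

No new subroutine is needed. Sections~3.2--3.4 of \cite{DSV} describe how
to compute neighbors and how to list $M_\mu(P)$ for any given $\mu$; see
\cite{OS25} for a faster enumeration. The test in Step~2 is then a finite
linear program.

\begin{theorem}\label{thm:main}
For every $A\in\cpnrat$ and all choices in Step~2(a), Algorithm~1 stops
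and returns a rational cp-factorization of $A$. If $A\neq0$ has the
factorization \eqref{eq:fact}, then the algorithm visits at most
$\lceil\langle A,P_1\rangle/\min_i\alpha_i\rceil$ vertices.
\end{theorem}

\begin{proof}
If $A\notin\MV_k(P_k)$, then $A\notin\MV(P_k)$, so a direction $R$ with
$\langle A,R\rangle<0$ exists. No such $R$ is copositive, since
$A\in\cpn$. By Lemma~\ref{lem:pivot} the vertex $P_{k+1}$ exists and
$\langle A,P_{k+1}\rangle<\langle A,P_k\rangle$. Hence at every vertex
visited, and for every $i$,
\[
\alpha_iP_k[v_i]\;\leq\;\sum_{j=1}^m\alpha_jP_k[v_j]
\;=\;\langle A,P_k\rangle\;\leq\;\langle A,P_1\rangle.
\]
Once $k\geq\langle A,P_1\rangle/\min_i\alpha_i$, all $v_i$ lie in
$M_k(P_k)$, and the loop ends. (For $A=0$ it ends at once.) Step~3 is
possible by Carath\'eodory's theorem. Its coefficients are the unique
solution of a rational linear system, so they are rational.
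\end{proof}

With the same pivots, Algorithm~1 never visits more vertices than the
original algorithm. The price is a longer list of vectors in each test.
The proof of termination works equally with $\MV_{\mu_k}(P_k)$ for any
unbounded sequence $\mu_k\geq1$, so the wider test may be used as rarely
as one likes. The proof uses only that the objective does not increase,
and it makes no claim that pivoting speeds up the search.

\subsection{The original stopping test and general input}

For arbitrary $A\in\sn$, Procedure~3 of \cite{DSV} adds two exits to the
original algorithm. It stops if the current vertex has
$\langle A,P\rangle<0$, or if the chosen direction $R$ is copositive. In
either case it has found a copositive witness for $A\notin\cpn$. For
$A\in\cpn$ these exits are never taken, and the procedure is the original
algorithm. We treat both together.

\begin{lemma}[cf.\ {\cite[Lemma~2.4]{DSV17}}]\label{lem:finite}
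For $C\in\interior\cpn$ and $\gamma\in\R$, only finitely many vertices
$P$ satisfy $\langle C,P\rangle\leq\gamma$.
\end{lemma}

\begin{proof}
If $\cpn$ contains the closed ball of radius $\varepsilon$ about $C$,
then $\langle C,B\rangle\geq\varepsilon\|B\|$ on $\copn$. So
$K=\{B\in\MR:\langle C,B\rangle\leq\gamma\}$ is compact. By
Lemma~\ref{lem:short}, the sets $M_1(P)$ with $P\in K$ lie in one finite
set, and they determine the vertices.
\end{proof}

Taking $C=A$ shows that for $A\in\interior\cpn$ the original algorithm
stops under every pivot rule. For other inputs we use the parametric, or
shadow vertex, rule of Gass and Saaty \cite{GS}. Put
\[
C=\sum_{v\in M_1(P_1)}vv\tp\in\interior\MV(P_1)\subseteq\interior\cpn.
\]
Among the directions $R$ with $\langle A,R\rangle<0$, the rule picks one
that minimizes $\langle C,R\rangle/|\langle A,R\rangle|$.

\begin{theorem}\label{thm:original}
Fix any initial vertex. For $A\in\cpn$ the following are equivalent:
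\begin{enumerate}
\item[(i)] the original algorithm stops for some choice of pivots;
\item[(ii)] $A$ lies in a Voronoi cone;
\item[(iii)] $\langle A,\cdot\rangle$ attains its minimum on $\MR$;
\item[(iv)] the original algorithm stops under the shadow vertex rule.
\end{enumerate}
For $A\notin\cpn$, the procedure with the two additional exits finds a
witness in finitely many steps under the shadow vertex rule.
\end{theorem}

\begin{proof}
The definitions give
\begin{equation}\label{eq:optimal}
\langle X,P\rangle\leq\langle X,B\rangle
\quad\text{for all }X\in\MV(P)\text{ and }B\in\MR.
\end{equation}
So (iv)$\Rightarrow$(i)$\Rightarrow$(ii)$\Rightarrow$(iii).

Under the shadow vertex rule, every vertex $P$ visited satisfies
$C+\tau A\in\MV(P)$ for some $\tau\geq0$. At $P_1$ take $\tau=0$. Suppose
this holds at $P$, let $R$ be the chosen direction, and let
$\theta=\langle C,R\rangle/|\langle A,R\rangle|$. Then $\theta\geq\tau$.
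Every direction $R'$ at $P$ has $\langle C+\theta A,R'\rangle\geq0$: by
the minimality of $\theta$ if $\langle A,R'\rangle<0$, and by
$\theta\geq\tau$ otherwise. Hence
$C+\theta A\in\MV(P)\cap R^\perp\subseteq\MV(N)$ for the next vertex $N$.

Now suppose that the run $P_1,P_2,\dots$ is infinite. If (iii) holds, let
$B\in\MR$ be a minimizer. If $A\notin\cpn$, take $W\in\copn$ with
$\langle A,W\rangle<0$, and let $B=I+tW\in\MR$ with $t>0$ so large that
$\langle A,B\rangle<0$. In both cases
$\langle A,B\rangle\leq\langle A,P_k\rangle$ for all $k$. Applying
\eqref{eq:optimal} to $C+\tau_kA\in\MV(P_k)$ gives
\[
\langle C,P_k\rangle\leq\langle C,B\rangle+\tau_k\langle A,B-P_k\rangle
\leq\langle C,B\rangle.
\]
The $P_k$ are distinct, since $\langle A,P_k\rangle$ strictly decreases.
This contradicts Lemma~\ref{lem:finite}.
\end{proof}

Each vertex has finitely many neighbors, so breadth-first search succeeds
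on the same inputs. The last assertion of the theorem is
\cite[Conjecture~3.2]{DSV}.

\subsection{Small dimensions}

Maxfield and Minc \cite{MM} proved that for $n\leq4$ every positive
semidefinite $n\times n$ matrix with nonnegative entries is completely
positive. This has the following consequence, which is not used elsewhere
in the paper.

\begin{proposition}
Statement $(\ast)$ is true for $n\leq4$.
\end{proposition}

\begin{proof}
We verify (iii) for $0\neq A\in\cpnrat$. Let $H$ be the sum of the
orthogonal projector onto $\ker A$ and the $0/1$ matrix marking the zero
entries of $A$. Then $H$ is copositive and $\langle A,H\rangle=0$. Put
$Z=\{x\geq0:H[x]=0\}$ and $E=\spn\{xx\tp:x\in Z\}$. A completely positive
matrix orthogonal to $H$ has all its factors in $Z$. In particular
$A\in E$. So orthogonal projection onto $E$ preserves
$\langle A,\cdot\rangle$, and it maps $\MR$ into the closed set
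\[
\MR'=\{B\in E:B[v]\geq1\text{ for all }v\in Z\cap\Lambda\}.
\]

The set $Z$ is a finite union of cones $G\R^r_{\geq0}$, where $G$ has
columns in $\Lambda$. By Lemma~\ref{lem:short}, applied to $G\tp BG$,
every $B\in\MR'$ is positive on $Z\setminus\{0\}$. Let $\varepsilon>0$ be
smaller than all positive entries and eigenvalues of $A$. For a unit
vector $x\in Z$, the matrix $A-\varepsilon xx\tp$ is positive
semidefinite, nonnegative, and orthogonal to $H$. So it has a
cp-factorization with factors in $Z$, which gives
$0\leq\varepsilon B[x]\leq\langle A,B\rangle$ for $B\in\MR'$. Hence the
sublevel sets of $\langle A,\cdot\rangle$ in $\MR'$ are compact, and
there is a minimizer $B\in\MR'$.

Since $B$ is positive on $Z\setminus\{0\}$, compactness shows that for
large $t$ the form $B+tH$ is positive on all nonnegative unit vectors.
Then only finitely many $v\in\Lambda$ have $(B+tH)[v]<1$, and each of
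them has $H[v]>0$. After increasing $t$ we get $B+tH\in\MR$, and this
matrix minimizes $\langle A,\cdot\rangle$ on $\MR$.
\end{proof}

\section{A $12$-dimensional example}
\label{sec:example}

This section uses only the definitions and the inclusion
$\MR\subseteq\copn$. The idea is that a quadratic form with irrational
coefficients can restrict rational factors much more than real ones. Gaps
of this kind between $\Q$ and $\R$ are known for sums of squares, by work
of Scheiderer \cite{Scheiderer}, and for the nonnegative rank, by work of
Chistikov et al.\ \cite{CKMSW} and Shitov \cite{Shitov}.

\subsection{The input}

Let $\varphi=(1+\sqrt5)/2$ and $\psi=(1-\sqrt5)/2$, so that
$\varphi+\psi=1$ and $\varphi\psi=-1$. Put
\[
T=\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad
e=\begin{pmatrix}1\\1\end{pmatrix},\qquad
u_j=\begin{pmatrix}1\\j\end{pmatrix}\quad(j\in\R).
\]
The matrix $T$ is symmetric and unimodular, with
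$Tu_\varphi=\varphi u_\varphi$ and $Tu_\psi=\psi u_\psi$. For $y\in\R^4$
and $s,t\in\R^2$ define $\Phi(y,s,t)=(y,p_1,p_2,p_3,p_4)\in\R^{12}$ by
\begin{equation}\label{eq:phi}
\begin{aligned}
p_1&=(y_2+4y_3+4y_4)\,e+2t,\\
p_2&=(y_1+4y_3+4y_4)\,e-2s,\\
p_3&=(y_1+y_2+4y_4)\,e+2s-2t,\\
p_4&=(y_1+y_2+4y_3)\,e+t-Ts.
\end{aligned}
\end{equation}
Let $V$ consist of the four vectors $a_i=\Phi(e_i,0,0)$ and the twelve
vectors
\[
2a_1\pm\Phi(0,u_j,0),\qquad 2a_2\pm\Phi(0,0,u_j),\qquad j\in\{-1,0,1\}.
\]
These are the columns of
\[
\setlength{\arraycolsep}{4pt}
\left(\begin{array}{cccc|cccccc|cccccc}
1&0&0&0&2&2&2&2&2&2&0&0&0&0&0&0\\
0&1&0&0&0&0&0&0&0&0&2&2&2&2&2&2\\
0&0&1&0&0&0&0&0&0&0&0&0&0&0&0&0\\
0&0&0&1&0&0&0&0&0&0&0&0&0&0&0&0\\ \hline
0&1&4&4&0&0&0&0&0&0&4&4&4&0&0&0\\
0&1&4&4&0&0&0&0&0&0&0&2&4&4&2&0\\
1&0&4&4&0&0&0&4&4&4&0&0&0&0&0&0\\
1&0&4&4&4&2&0&0&2&4&0&0&0&0&0&0\\
1&1&0&4&4&4&4&0&0&0&0&0&0&4&4&4\\
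1&1&0&4&0&2&4&4&2&0&4&2&0&0&2&4\\
1&1&4&0&3&2&1&1&2&3&3&3&3&1&1&1\\
1&1&4&0&2&1&0&2&3&4&1&2&3&3&2&1
\end{array}\right),
\]
so $V\subseteq\Lambda$.

\begin{theorem}\label{thm:counter}
The matrix $A=\sum_{v\in V}vv\tp\in\widetilde{\mathcal{CP}}^{12}$ does
not lie in $\MV(P)$ for any $P\in\MR$. Statement $(\ast)$ is false for
every $n\geq12$.
\end{theorem}

Solving the first two equations of \eqref{eq:phi} for $t$ and $s$, we
regard the entries of $y$, $s$, $t$ as rational linear forms on all of
$\R^{12}$. Define a subspace $U\subseteq\mathcal S^{12}$ and a quadratic
form $Q$ by
\[
U=\spn\{vv\tp:v\in V\},\qquad
Q=y_1^2+y_2^2+y_3^2+y_4^2-3s_1^2-3t_1^2.
\]
We identify forms with their symmetric matrices. Note that $Q[v]=1$ for
all $v\in V$.

\subsection{Integral factors}

\begin{lemma}\label{lem:integral}
If a finite sum $\sum_w\lambda_www\tp$, with $\lambda_w>0$ and
$w\in\Lambda$, lies in $U$, then $Q[w]\geq1$ for each $w$.
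\end{lemma}

\begin{proof}
A quadratic form $F$ that vanishes on $V$ satisfies
$\sum_w\lambda_wF[w]=0$. If it is also nonnegative at every $w$, then it
vanishes at every $w$. We apply this three times.

First take the squares of the linear forms that vanish on the image of
$\Phi$. This shows that each $w$ equals $\Phi(y,s,t)$, where $y$ is
integral and $s,t$ are rational. Here $y\neq0$: otherwise
$p_1+p_2+p_3=0$, so $p_1=p_2=0$ by nonnegativity, and $w=0$.

Next take the products $y_iy_j$ with $i\neq j$ and the two entries of
each $y_ip_i$. This shows that each $w$ has exactly one index $i$ with
$y_i\neq0$, and that $p_i=0$. By \eqref{eq:phi}, in the cases $i=1,2,3,4$
we get respectively
\[
t=0,\qquad s=0,\qquad t=s,\qquad t=Ts.
\]

Finally take $F=(u_\varphi\tp s)(u_\varphi\tp t)$. It vanishes on $V$,
because each vector of $V$ has $s=0$ or $t=0$. In the four cases $F[w]$
equals
\[
0,\qquad0,\qquad(u_\varphi\tp s)^2,\qquad\varphi\,(u_\varphi\tp s)^2.
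\]
So $u_\varphi\tp s=0$ if $i\in\{3,4\}$. As $s$ is rational, this forces
$s=t=0$, and $Q[w]=y_i^2\geq1$.

If $i=1$, then $s$ is integral because $p_4=y_1e-Ts$ is, and
$p_2,p_3\geq0$ gives $2|s_1|\leq y_1$. Thus
$Q[w]=y_1^2-3s_1^2\geq y_1^2/4$ is a positive integer. If $i=2$, then $t$
is integral because $p_4=y_2e+t$ is, and $p_1,p_3\geq0$ gives
$2|t_1|\leq y_2$. Again $Q[w]=y_2^2-3t_1^2$ is a positive integer.
\end{proof}

\subsection{Real factors}

\begin{lemma}\label{lem:real}
There is a completely positive $X\in U$ with $\langle Q,X\rangle<0$.
\end{lemma}

\begin{proof}
For $d=\Phi(0,u_j,0)$ and $j\in\{-1,0,1\}$ we have
\[
2dd\tp=(2a_1+d)(2a_1+d)\tp+(2a_1-d)(2a_1-d)\tp-8a_1a_1\tp\in U.
\]
Since $dd\tp$ is a quadratic polynomial in $j$, it lies in $U$ for all
real $j$. The same holds for $\Phi(0,0,u_j)$. So $b=\Phi(0,u_\psi,0)$ and
$c=\Phi(0,0,u_\psi)$ satisfy $bb\tp,cc\tp\in U$ and $Q[b]=Q[c]=-3$.

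Put $x_\pm=a_3\pm(b+c)$ and $z_\pm=a_4\pm(b+\psi c)$. By \eqref{eq:phi},
\begin{align*}
x_\pm&=(e_3,\;4e\pm2u_\psi,\;4e\mp2u_\psi,\;0,\;4e\pm\varphi u_\psi),\\
z_\pm&=(e_4,\;4e\pm2\psi u_\psi,\;4e\mp2u_\psi,\;4e\pm2\varphi u_\psi,\;0).
\end{align*}
These vectors are nonnegative, as $|\psi|<1$ and $\varphi<2$. Hence
\[
X=\frac12\sum_\pm\bigl(x_\pm x_\pm\tp+\varphi\,z_\pm z_\pm\tp\bigr)
\]
is completely positive. In its expansion $bc\tp+cb\tp$ has the
coefficient $1+\varphi\psi=0$, and what remains is
\[
X=a_3a_3\tp+\varphi\,a_4a_4\tp+(1+\varphi)\,bb\tp+\varphi\,cc\tp\in U.
\]
Therefore $\langle Q,X\rangle=1+\varphi-3(1+2\varphi)<0$.
\end{proof}

\subsection{Failure of termination}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Suppose that $P\in\MR$ and $A=\sum_w\lambda_www\tp$ with $\lambda_w>0$
and $w\in M_1(P)$. By Lemma~\ref{lem:integral},
\[
16\leq\sum_{v\in V}P[v]=\langle A,P\rangle=\sum_w\lambda_w
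\leq\sum_w\lambda_wQ[w]=\langle A,Q\rangle=16.
\]
So $P[v]=1=Q[v]$ for all $v\in V$, and $P-Q$ is orthogonal to $U$. For
the matrix $X$ of Lemma~\ref{lem:real} this gives
$\langle P,X\rangle=\langle Q,X\rangle<0$. But $P$ is copositive and $X$
is completely positive, a contradiction.

For $n>12$, pad $A$ with zero rows and columns. All factors $w$ are then
supported on the first twelve coordinates, and the argument applies to
the leading $12\times12$ block of $P$. So the original stopping test
fails at every vertex, however the vertices are searched.
\end{proof}

We do not know whether $(\ast)$ holds for $5\leq n\leq11$.

The two lemmas also give a negative answer to the question of Berman,
D\"ur, and Shaked-Monderer \cite{BDS} whether every rational matrix in
$\cpn$ lies in $\cpnrat$. We recall an announcement by S.~Holden of a
counterexample of much larger order, also based on algebraic
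irrationalities. We have not been able to confirm this reference, and we
claim no priority for the answer.

\begin{corollary}
Some rational matrix in $\mathcal{CP}^{12}$ has no rational
cp-factorization.
\end{corollary}

\begin{proof}
Write the matrix of Lemma~\ref{lem:real} as
$X=\sum_{v\in V}\beta_vvv\tp$, so that
$\sum_v\beta_v=\langle Q,X\rangle<0$. Choose rational
$\beta'_v\geq\beta_v$ with $\sum_v\beta'_v<0$. Then
$X'=\sum_v\beta'_vvv\tp\in U$ is rational and completely positive, and
$\langle Q,X'\rangle<0$. By Lemma~\ref{lem:integral} it has no
factorization \eqref{eq:fact}.
\end{proof}

\end{document}
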